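# THE OPTIMAL CONSTANT IN THE BRIDGE BETWEEN THE GAUSSIAN AND BERNOULLI ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oymak and Hassibi showed that, on every cone, the expected squared restricted singular values of a Bernoulli matrix deviate from the number of rows $m$ by at most $\pi/2$ times as much as those of a Gaussian matrix. We determine how far this factor can be lowered. For the maximum restricted singular value it cannot be lowered, for any $m$. For the minimum restricted singular value, up to an additive error $o(m)$ that is uniform in the cone and the dimension, the best factor is
$$\sup_{0<r\le1}\frac{r}{\sqrt{1-e^{-2I(r)}}}\approx1.156,$$
where $I$ is the large deviation rate of a random sign. We also find the best factor when the Bernoulli matrix has $\rho$ times as many rows as the Gaussian one, for each fixed $\rho>0$. The extremal cones are nonconvex, and their ambient dimension is exponential in $m$.

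***Index Terms*—** compressed sensing, restricted singular value, Bernoulli matrices, relative entropy, ultrametricity

## 1. INTRODUCTION

A structured signal can be recovered stably from linear measurements when the sensing matrix does not shrink any vector in a certain cone too much. The following quantities measure this shrinkage.

**Definition 1.1** (Restricted singular values and deficit). *Let $\mathcal C\ne\{0\}$ be a nonempty closed cone in $\mathbb R^n$, not necessarily convex. The restricted singular values (RSV) $\sigma_{\mathcal C}(\mathbf A)$ and $\Sigma_{\mathcal C}(\mathbf A)$ are the minimum and maximum of $\|\mathbf Ax\|$ over unit vectors $x\in\mathcal C$. If $\mathbf A$ is random and has $k$ rows, its deficit is*
$$\varepsilon_{\mathcal C}(\mathbf A)=1-\mathbb E\,\sigma^2_{\mathcal C}(\mathbf A)/k .$$

Let $\mathbf G$ have i.i.d. $\mathcal N(0,1)$ entries and let $\mathbf B$ have i.i.d. symmetric $\pm1$ entries. When both have $m$ rows, Oymak and Hassibi [1, Proposition 1.1] used their proportional mean decomposition to prove
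$$\varepsilon_{\mathcal C}(\mathbf B)\le\frac\pi2\,\varepsilon_{\mathcal C}(\mathbf G),\qquad \mathbb E\,\Sigma^2_{\mathcal C}(\mathbf B)-m\le\frac\pi2\big(\mathbb E\,\Sigma^2_{\mathcal C}(\mathbf G)-m\big).\tag{1.1}$$

These bounds compare $\mathbf B$ with the actual performance of $\mathbf G$ on the same cone. Most other results pass through the Gaussian width [2, 3], which need not describe that performance on nonconvex cones. The universality laws of Oymak and Tropp [4] identify the minimum RSV of convex sets that are not too small relative to the ambient dimension, and give a width bound for other sets. They also observe that the maximum RSV is not universal. Comparison with a Gaussian in convex order, which underlies (1.1), has recently been extended to all subgaussian vectors [5, 6], with sharp constants in one dimension [7, 8]. For a random sign that constant is $\sqrt{\pi/2}$, so the entrywise comparison has no slack. To our knowledge, (1.1) has remained the best bound of its kind.

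In two cases it is indeed optimal.

**Proposition 1.1.** *For every $m$, the constant in the second inequality of (1.1) is optimal. For $m=1$, so is the constant in the first.*

For large $m$, the first inequality has a different optimal constant. From now on we fix $\rho>0$, and $\mathbf G$ has $m$ rows while $\mathbf B$ has $M=\lfloor\rho m\rfloor$ rows. Define
$$I(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r),\qquad c_\rho=\inf_{0<r\le1}\frac{\sqrt{1-e^{-2\rho I(r)}}}{r}.\tag{1.2}$$

**Theorem 1.1** (Optimal comparison). *Fix $\rho>0$.*

*(i) There is a sequence $\eta_m\to0$, depending only on $\rho$, such that for every $n$ and every cone $\mathcal C\subset\mathbb R^n$,*
$$\varepsilon_{\mathcal C}(\mathbf B)\le c_\rho^{-1}\,\varepsilon_{\mathcal C}(\mathbf G)+\eta_m .$$

*(ii) For every $0\le\kappa<c_\rho^{-1}$ there are cones $\mathcal C_m$, each a union of exponentially many rays, with*
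$$\liminf_{m\to\infty}\big[\varepsilon_{\mathcal C_m}(\mathbf B)-\kappa\,\varepsilon_{\mathcal C_m}(\mathbf G)\big]>0 .$$

Taking $r=1$ and using $2I(r)\ge r^2$ gives $2/\sqrt3\le c_1^{-1}\le(1-1/e)^{-1/2}<\pi/2$. Numerically, $c_1^{-1}\approx1.156$, attained near $r=0.993$.

The theorem also tells us how many Bernoulli rows are needed to retain a Gaussian guarantee.

**Corollary 1.1.** *Fix $\rho>0$ and let $m\to\infty$.*

- *If $\gamma>1-c_\rho$ is fixed and $\mathbb E\,\sigma_{\mathcal C}^2(\mathbf G)\ge\gamma m$, then $\sigma_{\mathcal C}(\mathbf B)>0$ with probability tending to one.*
- *There are nonconvex cones with $\mathbb E\,\sigma_{\mathcal C}^2(\mathbf G)\ge(\frac12 4^{-\rho}-o(1))m$ for which $\sigma_{\mathcal C}(\mathbf B)=0$ with probability tending to one.*

*The ratio of the two thresholds $1-c_\rho$ and $\frac124^{-\rho}$ tends to one as $\rho\to\infty$.*

For $\rho=1$ the thresholds are about $0.135$ and $0.125$, whereas (1.1) needs $\gamma>1-2/\pi\approx0.363$. As $\gamma\to0$, the worst-case price is $\frac12\log_2\frac1{2\gamma}+o(1)$ Bernoulli rows per Gaussian row.

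Section 2 gives the examples and proves the comparison on sets shaped like trees. Section 3 passes to arbitrary sets of exponential size, using Panchenko's ultrametricity theorem [9]. Section 4 passes to all cones.

**Notation:** We write $c=c_\rho$ and $\lambda=c/\rho$. The endpoints in (1.2) show that $0<c<1$ and $c^2\le\rho$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $\omega(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ is the Gaussian width. Vectors may be padded with zero coordinates. For $\beta>0$, a probability measure $\nu$ and a function $H$, put
$$F(\nu,H)=-\beta^{-1}\ln\int e^{-\beta H}d\nu .$$
If $\nu$ is uniform on a finite set $T$, then $0\le F(\nu,H)-\min H\le\beta^{-1}\ln|T|$.

## 2. ENTROPIC SIMILARITY

The constant (1.2) compares two of Shannon's rate–distortion functions [10]. Reaching correlation $r$ costs $I(r)$ nats per coordinate for signs, and reaching correlation $\mu$ costs $-\frac12\ln(1-\mu^2)$ for Gaussians. The number $c$ is the worst ratio $\mu/r$ at equal total cost.

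### 2.1. Examples

*Proof of Proposition 1.1.* Here both matrices have $m$ rows. Let $\mathcal C$ be the union of the rays through $\{\pm1\}^n$. The first row of $\mathbf B$ lies in $\mathcal C$, so $\Sigma^2_{\mathcal C}(\mathbf B)\ge n$. The Chevet–Gordon inequality [2] and the Gaussian Poincaré inequality give $\mathbb E\,\Sigma^2_{\mathcal C}(\mathbf G)\le(\sqrt m+\sqrt{2n/\pi})^2+1$. Now let $n\to\infty$.

For $m=1$, take the two rays through $e_1\pm e_2$. Then $\sigma_{\mathcal C}(\mathbf B)=0$, while $\mathbb E\,\sigma_{\mathcal C}^2(\mathbf G)=\frac12\mathbb E(|g_1|-|g_2|)^2=1-2/\pi$. ∎

*Proof of Theorem 1.1(ii).* Fix $r,\mu\in(0,1]$. Put $J=\lceil e^{MI(r)+\sqrt M}\rceil$ and $v=e^{-2\rho I(r)}$. Let $\mathcal C_m$ consist of the rays through $e_0+\mu e_j$ for $1\le j\le J$. Denote the columns of the two matrices by $b_j$ and $g_j$.

The events $\langle b_0,b_j\rangle\le-rM$ are independent, and each has probability $e^{-MI(r)-O(\ln M)}$. With probability tending to one, at least one of them occurs, and then
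$$\sigma^2_{\mathcal C_m}(\mathbf B)\le\Big(1-\frac{2\mu r}{1+\mu^2}\Big)M.\tag{2.1}$$
In all cases $\sigma^2_{\mathcal C_m}(\mathbf B)\le 2M$.

For the Gaussian matrix, define $t$ by $1+2t\mu^2=1/v$. Then $\mathbb E[e^{-t\|g_0+\mu g_j\|^2}\mid g_0]=v^{m/2}e^{-tv\|g_0\|^2}$. Jensen's inequality, conditionally on $g_0$, gives
$$(1+\mu^2)\,\mathbb E\,\sigma^2_{\mathcal C_m}(\mathbf G)\ge vm-t^{-1}\ln(Jv^{m/2})=vm-o(m).\tag{2.2}$$
Choose $\mu=\sqrt{1-v}$. Then
$$\varepsilon_{\mathcal C_m}(\mathbf B)\ge\frac{2\mu r}{1+\mu^2}-o(1),\qquad \varepsilon_{\mathcal C_m}(\mathbf G)\le\frac{2\mu^2}{1+\mu^2}+o(1).$$
By (1.2), we can choose $r$ with $r/\mu>\kappa$. ∎

### 2.2. A comparison of scalar variables

The next lemma says that any cancellation obtained by biasing signs can be imitated by Gaussians, at $\rho$ times the entropy cost and with a loss of at most a factor $c$.

**Lemma 2.1.** *Let $P$ be the law of independent variables $\xi_1,\dots,\xi_p$, each a symmetric sign or a standard normal. Let $\sum a_j^2=1$ and $D(Q\|P)<\infty$. Write $D_j$ for the relative entropy between the marginals of $Q$ and $P$ on the first $j$ coordinates. Then there are random variables $\zeta_1,\dots,\zeta_p$ such that*

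- *for each $j$, the law of $(\zeta_1,\dots,\zeta_j)$ has relative entropy at most $\rho D_j$ with respect to $\mathcal N(0,\mathbf I_j)$;*
- $\mathbb E(\sum a_j\zeta_j)^2\le1-c+c\,\mathbb E_Q(\sum a_j\xi_j)^2$.

*Proof.* We may assume $a_j\ge0$. Norms of random variables are $L^2$ norms, taken under $Q$ for functions of $\xi$. Put
$$y_j=\sum_{i\le j}a_i\xi_i,\qquad V_j=\sum_{i\le j}a_i^2,\qquad d_j=D_j-D_{j-1},\qquad\Lambda(v)=v-1-\ln v.$$
Let $\bar\xi_j=\mathbb E_Q[\xi_j\mid\xi_1,\dots,\xi_{j-1}]$, $r_j=\|\bar\xi_j\|$ and $s_j=\min(1,\|\xi_j-\bar\xi_j\|)$. By orthogonality,
$$\|y_j\|^2\ge(\|y_{j-1}\|-a_jr_j)_+^2+a_j^2s_j^2 .$$
At steps with $a_j=0$ we take $\zeta_j$ to be a fresh standard normal and leave the recursions below unchanged. At the other steps, starting from $R_0=0$, define
$$u_j=\min(r_j,R_{j-1}/a_j),\qquad R_j^2=(R_{j-1}-a_ju_j)^2+a_j^2s_j^2 .$$
By induction, $R_j\le\|y_j\|$ and $R_j^2\le V_j$.

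We claim that there is $\tau_j>0$ with
$$\tau_j^2\le1-c+cs_j^2+c(1-c)u_j^2,\qquad c^2u_j^2+\Lambda(\tau_j^2)\le2\rho d_j.\tag{2.3}$$
We drop the index $j$ while proving this.

Suppose $\xi$ is normal. Gaussians maximize entropy for a given variance and $\Lambda$ is convex, so $2d\ge r^2+\Lambda(s^2)$. Take $\tau^2=1-c(1-s^2)$. The series $\Lambda(1-x)=\sum_{k\ge2}x^k/k$ gives $\Lambda(\tau^2)\le c^2\Lambda(s^2)$. Since $c^2\le\rho$, (2.3) follows.

Suppose $\xi$ is a sign. Then $s^2=1-r^2$. Since $2I(r)=\sum_{k\ge1}r^{2k}/(k(2k-1))$ is convex in $r^2$, we have $d=\mathbb E_QI(\bar\xi)\ge I(r)$. Take $\tau^2=1-cr^2+c(1-c)u^2$. The expression $c^2u^2+\Lambda(\tau^2)$ is convex in $u^2\in[0,r^2]$. At $u=r$ it equals $-\ln(1-c^2r^2)$. At $u=0$ it equals
$$-cr^2-\ln(1-cr^2)\le-\ln(1-c^2r^4)\le-\ln(1-c^2r^2).$$
By (1.2), $-\ln(1-c^2r^2)\le2\rho I(r)$, which proves (2.3).

Now let $g_j$ be independent standard normals, write $z_j=\sum_{i\le j}a_i\zeta_i$, and define
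$$\zeta_j=-\mu_j\frac{z_{j-1}}{\|z_{j-1}\|}+\tau_jg_j,\qquad\mu_j=\min(cu_j,\|z_{j-1}\|/a_j).$$
The first term is omitted if $z_{j-1}=0$. This step adds $\frac12(\mu_j^2+\Lambda(\tau_j^2))\le\rho d_j$ to the relative entropy.

Put $A_j^2=(1-c)V_j+cR_j^2$, so that $A_j\ge R_j$. If $\|z_{j-1}\|\le A_{j-1}$, then
$$\begin{aligned}\|z_j\|^2&\le(A_{j-1}-a_jcu_j)^2+a_j^2\tau_j^2\\&\le A_{j-1}^2-2ca_ju_jR_{j-1}+a_j^2(1-c+cs_j^2+cu_j^2)=A_j^2 .\end{aligned}$$
Hence $\|z_p\|^2\le1-c+c\|y_p\|^2$. ∎

### 2.3. From scalar variables to matrices on trees

We will use two standard estimates repeatedly.

**Lemma 2.2.** *(a) Let $H(x)=\psi(x)+\sum_{i\le k}\ell_i(\langle a_i,x\rangle)$ on a compact set of unit vectors. Suppose the rows $a_i$ are independent, each Gaussian or Bernoulli, and that $\psi,\ell_i$ are fixed continuous functions with $0\le\ell_i(y)\le Cy^2$. Then $\min H$ and $F(\nu,H)$, for any fixed $\nu$, have variance at most $3C^2k$.*

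*(b) Let $(Y_x)$ and $(Y'_x)$ be $\mathbb R^m$-valued processes indexed by at most $e^{Lm}$ points. Suppose the $m$ coordinates of each are i.i.d. centered Gaussian processes of unit variance, and that the two covariances differ entrywise by at most $\gamma$. Then*
$$\big|\mathbb E\min_x\|Y_x\|^2-\mathbb E\min_x\|Y'_x\|^2\big|\le(L+2)\sqrt\gamma\,m .$$

*Proof.* (a) Deleting row $i$ lowers either quantity by an amount between $0$ and $C\int\langle a_i,x\rangle^2d\nu_i$, for a probability measure $\nu_i$ independent of $a_i$. Apply the Efron–Stein inequality [11].

(b) Interpolate between the two processes in $\mathbb EF(\nu,\|Y_\cdot\|^2)$, with $\nu$ uniform. Let $p_x$ be the Gibbs weights. For $x\ne x'$, the mixed derivative in coordinate $i$ is $4\beta p_xp_{x'}Y_{x,i}Y_{x',i}$. The derivative along the interpolation is therefore at most $2\beta\gamma\,\mathbb E\sum p_x\|Y_x\|^2$ in absolute value. This is at most $2\beta\gamma m$, because the Gibbs average is at most the uniform average. Take $\beta=\gamma^{-1/2}$. ∎

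Call a set of unit vectors *ultrametric* if its inner products are nonnegative and always satisfy $\langle x,x''\rangle\ge\min(\langle x,x'\rangle,\langle x',x''\rangle)$. Given an integer $K$, the relation $\langle x,x'\rangle\ge k/K$ is then an equivalence relation for each $1\le k\le K$. Its classes are the *clusters of level $k$*, and $C_k(x)$ is the one containing $x$.

**Lemma 2.3.** *Fix $K$ and $\theta_1,\dots,\theta_K\geq 0$. Along a sequence $m\to\infty$, let $S_m$ be ultrametric sets with at most $e^{m\theta_k}$ clusters of level $k$, and suppose that $M^{-1}\mathbb E\min_{S_m}\|\mathbf Bx\|^2\to R^2$. Then for every $\delta>0$ there is a random vector $(Z_1,\dots,Z_K)$ with*
$$D\big(\mathrm{law}(Z_1,\dots,Z_k)\,\|\,\mathcal N(0,\mathbf I_k)\big)\le\theta_k\quad(k\le K),\qquad\frac1K\mathbb E\Big(\sum_k Z_k\Big)^2\le1-c+cR^2+\delta .$$

*Proof.* **Features of a cluster.** The point $p$ of least norm in the convex hull of $C_k(x)$ satisfies $\langle x,p\rangle\ge\|p\|^2\ge k/K$. Thus $z_k=p/\|p\|$ satisfies $\langle x,z_k\rangle^2\ge k/K$, and $z_K=x$. Pad with infinitely many zeros and list the coordinates $j(k,1),j(k,2),\dots$ in decreasing order of their magnitude in $z_k$. To a row $b$ associate the $K$ blocks
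$$\big(\langle b,z_k\rangle,\ b_{j(k,1)},\ b_{j(k,2)},\dots\big)\in\Omega:=\mathbb R\times\{\pm1\}^{\mathbb N}.$$
Let $P^x$ be their joint law for a Bernoulli row, and let $Q^x$ be their empirical law over the rows of $\mathbf B$. Denote the real coordinate of block $k$ by $Y_k$.

**Passing to a limit.** The first $k$ blocks depend on $x$ only through $C_k(x)$. Fix $t>0$ and a bounded continuous function $h$ of these blocks. By Markov's inequality and a union bound over clusters, with probability tending to one,
$$\int h\,dQ^x\le\ln\int e^h\,dP^x+\theta_k/\rho+t\quad\text{for all }x\in S_m.\tag{2.4}$$
The same holds for $h=Y_k^2/4$, for which $\int e^hdP^x\le\sqrt2$.

Since $\Omega^k$ is locally compact and second countable, a countable family of functions $h$ suffices in the Donsker–Varadhan formula for relative entropy. By a diagonal argument and Lemma 2.2(a), we can fix realizations of $\mathbf B$ and points $x_m\in S_m$ such that $\|\mathbf Bx_m\|^2/M\to R^2$ and (2.4) eventually holds for each of these functions and each $t>0$. The laws $P^{x_m}$ and $Q^{x_m}$ are tight. Along a subsequence they converge to laws $P$ and $Q$ with
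$$D(Q_{\le k}\|P_{\le k})\le\theta_k/\rho,\qquad\mathbb E_QY_K^2\le R^2,\tag{2.5}$$
where the subscript denotes the marginal on the first $k$ blocks.

**The structure of $P$.** Pass to a further subsequence along which each equality $j(k,l)=j(k',l')$ is eventually true or eventually false. We also require that all entries $(z_k)_{j(k',l)}$ and all inner products $\langle z_k,z_{k'}\rangle$ converge. After repetitions are identified, the sign coordinates are independent symmetric signs $\epsilon_\alpha$ under $P$. The *level* of a sign is the first block in which it appears.

Let $u_{k\alpha}$ be the limiting coefficient of $\epsilon_\alpha$ in $z_k$. The $l$-th largest entry of a unit vector has magnitude at most $l^{-1/2}$. Hence $u_{k\alpha}=0$ when the level of $\epsilon_\alpha$ exceeds $k$. For the same reason, the central limit theorem applies to the remaining coordinates and gives, under $P$,
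$$Y_k=\sum_\alpha u_{k\alpha}\epsilon_\alpha+W_k,$$
where $(W_k)$ is centered Gaussian and independent of the signs. Apply Gram–Schmidt to $W_1,\dots,W_K$, and assign level $k$ to the normal variable, if any, produced at step $k$.

We now have independent signs and normals $\xi_j$. Those of level at most $k$ are functions of the first $k$ blocks, and $Y_k$ lies in their closed span. Second moments pass to the limit by uniform integrability, so
$$Y_K=\sum_j a_j\xi_j,\qquad\sum_j a_j^2=1,\qquad\sum_{\text{level}(j)\le k}a_j^2\ge(\mathbb E_PY_KY_k)^2\ge\frac kK.\tag{2.6}$$
The first identity also holds under $Q$, since $Q\ll P$.

**Applying Lemma 2.1.** Keep finitely many $\xi_j$, ordered by level, so that the discarded sum $\Delta$ has small variance $t$ under $P$. Since $\mathbb E_Pe^{\Delta^2/(4t)}\le\sqrt2$, (2.5) gives $\mathbb E_Q\Delta^2\le4t(\theta_K/\rho+1)$. Put one new sign at the front, independent and symmetric under both laws, with coefficient $\sqrt t$. The squared coefficients again sum to one, and those of level at most $k$ sum to at least $k/K$. For small $t$, the new linear combination has second moment at most $R^2+\delta$ under $Q$. Let $(\zeta_j)$ be given by Lemma 2.1.

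Divide $[0,1]$ into consecutive intervals of lengths $a_j^2$. Let $w$ be the path from $0$ with increments $a_j\zeta_j$ on these intervals, filled in by independent Brownian bridges. Put
$$Z_k=\sqrt K\,\big(w(\tfrac kK)-w(\tfrac{k-1}K)\big).$$
If $\zeta$ were standard normal, then $Z$ would be too. Moreover, $Z_1,\dots,Z_k$ depend only on the bridges and on the $\zeta_j$ of level at most $k$. Data processing and (2.5) give the entropy bounds. Finally, $K^{-1/2}\sum Z_k=\sum a_j\zeta_j$. ∎

**Proposition 2.1** (Comparison on trees). *Fix $L$. Uniformly over ultrametric sets $T$ with $|T|\le e^{Lm}$ and over functions $\psi:T\to\mathbb R$,*
$$\mathbb E\min_T\big[\psi(x)+\|\mathbf Gx\|^2\big]\le(1-c)m+\mathbb E\min_T\big[\psi(x)+\lambda\|\mathbf Bx\|^2\big]+o(m).$$

*Proof.* Suppose the inequality fails by a fixed positive multiple of $m$ along some sequence. Normalize so that $\min\psi=0$. Fix a large $K$ and a small $\delta>0$.

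**A regular subset.** Let $X$ be the minimizer on the right, with ties broken in a fixed way, and let $\pi$ be its law. With probability tending to one, $\psi(X)\le2m$ and $\pi(\{X\})\ge e^{-(L+1)m}$. Classify the points with these two properties by rounding $\psi(x)/m$ and the $K$ numbers $-m^{-1}\ln\pi(C_k(x))$ down to multiples of $\delta$.

There are boundedly many classes. Along a subsequence, a class $S$ with fixed rounded values $\psi_0,\theta_1,\dots,\theta_K$ therefore has $\pi(S)\ge p_0>0$. It meets at most $e^{m(\theta_k+\delta)}$ clusters of level $k$. Each of them has mass at most $e^{-m\theta_k}/p_0$ under $\nu=\pi(\cdot\mid S)$.

We may assume that $M^{-1}\mathbb E\min_S\|\mathbf Bx\|^2\to R^2\le1$. On the event $X\in S$, the Bernoulli minimum over $T$ is at least $m\psi_0+\lambda\min_S\|\mathbf Bx\|^2$. Both quantities have variance $O(m)$, so
$$\mathbb E\min_T\big[\psi+\lambda\|\mathbf Bx\|^2\big]\ge m(\psi_0+cR^2)-o(m).\tag{2.7}$$
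Apply Lemma 2.3 with the exponents $\theta_k+\delta$, and put $v=K^{-1}\mathbb E(\sum Z_k)^2\le1-c+cR^2+\delta$.

**The Gaussian side.** We use a truncated second moment, as for Derrida's generalized random energy model [12]. Attach an independent $g_C\sim\mathcal N(0,\mathbf I_m)$ to each cluster of each level, and set $Y_x=K^{-1/2}\sum_kg_{C_k(x)}$. Let $f_k(x)$ be the density of $m$ independent copies of $(Z_1,\dots,Z_k)$ relative to the standard Gaussian measure, evaluated at $(g_{C_1(x)},\dots,g_{C_k(x)})$. Define
$$W_x=f_K(x)\,\mathbf 1\big\{\|Y_x\|^2\le m(v+\delta),\ \ f_k(x)\le e^{m(\theta_k+2\delta)}\text{ for all }k\big\},$$
and put $W=\int W_x\,d\nu$. The law of large numbers gives $\mathbb EW\to1$.

If $x$ and $x'$ share exactly the clusters of level at most $k$, conditioning on the shared vectors gives
$$\mathbb EW_xW_{x'}\le\mathbb E\big[f_k(x)^2\,\mathbf 1\{f_k(x)\le e^{m(\theta_k+2\delta)}\}\big]\le e^{m(\theta_k+2\delta)}.$$
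If they share none, the bound is $1$. Hence $\mathbb EW^2\le1+Ke^{2\delta m}/p_0$, and $\mathbb P(W>0)\ge e^{-3\delta m}$ for large $m$.

The variable $\min_S\|Y_x\|$ is a $1$-Lipschitz function of the $g_C$. By Gaussian concentration, its mean is at most $\sqrt{m(v+\delta)}+\sqrt{6\delta m}$ and its variance is at most $1$. Each coordinate of $(Y_x)$ has covariance $\lfloor K\langle x,x'\rangle\rfloor/K$. Lemma 2.2(b) now gives
$$\mathbb E\min_T\big[\psi+\|\mathbf Gx\|^2\big]\le m\Big(\psi_0+1-c+cR^2+O(\sqrt\delta)+\frac{L+2}{\sqrt K}\Big),$$
with an absolute implied constant. Together with (2.7), this is a contradiction for small $\delta$ and large $K$. ∎

## 3. ON SETS OF EXPONENTIAL SIZE

A general set is far from ultrametric. However, samples from a slightly perturbed Gibbs measure on it are nearly so. The following tool is due to Ghirlanda and Guerra [13], Talagrand [14] and Panchenko [9]; see [15, Chapters 2 and 3].

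**Proposition 3.1** (Ultrametricity). *For each $m$, let $H$ be a random function on a finite set of unit vectors. Independently of $H$, let $h_1,h_2,\dots$ be independent centered Gaussian processes with covariances $\langle x,x'\rangle^p$. Put*
$$h=m^{1/3}\sum_{p\ge1}2^{-p}w_ph_p,\qquad\varphi=\ln\sum_xe^{H(x)+h(x)}.$$
*Assume $\operatorname{Var}\varphi=O(m)$, uniformly over fixed $w_p\in[0,3]$. Take the $w_p$ independent and uniform on $[1,2]$, and sample $x^1,x^2,\dots$ independently with weights $e^{H+h-\varphi}$. Then every subsequential limit in law of the array $(\langle x^i,x^j\rangle)$ is almost surely nonnegative and ultrametric.*

The perturbation argument is usually written for the discrete cube, so we recall why it needs only unit vectors. Put $s=2^{-p}m^{1/3}$. The function $\varphi$ is convex in $w_p$, and $\varphi'/s$ is the Gibbs mean of $h_p$. Gaussian integration by parts gives $0\le\mathbb E\varphi'\le6s^2$. Integrating $\varphi''$ over $[1,2]$ then bounds the averaged Gibbs variance of $h_p$ by $6$. Difference quotients of step $m^{-1/12}$ bound the average of $\mathbb E|\varphi'-\mathbb E\varphi'|$ by $O(m^{7/12})=o(s^2)$.

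Thus $h_p(x^1)$ has fluctuations $o(s)$, and a second integration by parts gives the Ghirlanda–Guerra identities with an error tending to zero on average over $w$. These identities imply positivity [14, 15] and ultrametricity [9].

For use in Section 4, we truncate the Bernoulli measurements. Put $\|y\|_*^2=\sum_i\min(y_i^2,\sqrt m)$.

**Theorem 3.1.** *Fix $L$. Uniformly over sets $T$ of at most $e^{Lm}$ unit vectors,*
$$\mathbb E\min_T\|\mathbf Gx\|^2\le(1-c)m+\lambda\,\mathbb E\min_T\|\mathbf Bx\|_*^2+o(m).$$

*Proof.* Fix $\beta\ge1$ and $\delta>0$, and then a large integer $N$. Let $\nu_0$ be uniform on $T$. Replacing the minima by $F(\nu_0,\cdot)$ costs at most $Lm/\beta$. Adding $-h/\beta$ to either objective changes its expected $F$ by $O(m^{2/3})$, by Jensen's inequality.

Split the Gaussian rows into $\lfloor m/N\rfloor$ blocks of size $N$. Discarding the remaining rows costs at most $N$. Replace the blocks one at a time by Bernoulli blocks of $\lfloor\rho N\rfloor$ rows. At most $M$ Bernoulli rows are used, and adding the unused ones can only increase the right side.

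At a given step, let $\nu$ be the Gibbs measure determined by the perturbation and all other blocks. It is independent of the two blocks $\mathbf G',\mathbf B'$ being exchanged. Put $H_G=\|\mathbf G'x\|^2$ and $H_B=\lambda\|\mathbf B'x\|_*^2$. It suffices to show that for large $m$, uniformly in $T$ and the step,
$$\mathbb EF(\nu,H_G)\le\mathbb EF(\nu,H_B)+(1-c+\delta)N.\tag{3.1}$$
The theorem then follows by summing over the steps and letting $m\to\infty$, $\delta\to0$ and $\beta\to\infty$.

**Sampling.** Let $\hat\nu$ be the empirical measure of $J=\lceil e^{3\beta N}\rceil$ independent samples $x^l$ from $\nu$. Jensen's inequality gives $\mathbb EF(\nu,H_G)\le\mathbb EF(\hat\nu,H_G)$.

For the Bernoulli block, Chebyshev's inequality gives $\int H_B\,d\nu\le2N$ with probability $1-O(1/N)$. In that case $Z=\int e^{-\beta H_B}d\nu\ge e^{-2\beta N}$. The sampled version of $Z$ has conditional variance at most $Z/J$, so it is at least $Z/2$ except with probability $4e^{-\beta N}$. On the exceptional events, use $F(\nu,H_B)\ge0$ and $F(\hat\nu,H_B)\le\int H_B\,d\hat\nu$, where the last quantity has $L^2$ norm $O(N)$. Therefore
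$$\mathbb EF(\hat\nu,H_B)\le\mathbb EF(\nu,H_B)+O(\sqrt N).$$

**The sample is nearly a tree.** Keep $N$ and $J$ fixed and let $m\to\infty$, along any sequence of sets and steps. The variance assumption of Proposition 3.1 follows from Lemma 2.2(a) for the rows and from the Gaussian Poincaré inequality for $h$. Hence the Gram matrix $\Gamma$ of the sample is, in probability, within $o(1)$ of an ultrametric correlation matrix $\Gamma'$.

Write the sample matrix as $U\Gamma^{1/2}$ with $U$ an isometry, and replace it by $U(\Gamma')^{1/2}$. This moves each point by $o(1)$ in probability. We have $|F(\hat\nu,H)-F(\hat\nu,H')|\le\sum_l|H(x^l)-H'(x^l)|$. Consequently, moving the points and removing the truncation change the expectations by $o(1)$.

Finally, if the $\gamma_l$ are independent standard Gumbel variables shifted to have mean zero, then
$$F(\hat\nu,H)=\beta^{-1}\ln J+\mathbb E_\gamma\min_l\big[H(x^l)-\gamma_l/\beta\big].$$
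Condition on the sample and on $\gamma$, and merge repeated points. Apply Proposition 2.1 with $N$ in place of $m$ and $4\beta$ in place of $L$. This proves (3.1), provided $N$ was chosen large enough. ∎

## 4. EXTENSION TO ALL CONES

### 4.1. Sets of small diameter

On a set of small diameter, the Gaussian matrix can produce any displacement up to the width of the set. In a direction with small coordinates, the Bernoulli matrix can produce essentially no more.

**Lemma 4.1.** *Let $U\subset\mathbb R^n$ have diameter at most $d$, and let $p\in U$ and $t>0$.*

*(a) If $\|y\|\le\omega(U)$, then $\operatorname{dist}(y,\mathbf G(U-p))\le d(\sqrt m+t)$ with probability at least $1-e^{-t^2/2}$.*

*(b) For each $\delta>0$ there is $\eta>0$, depending only on $\delta$, with the following property. If $\|u\|\le1$ and $\|u\|_\infty\le\eta$, then with probability at least $1-e^{-t^2/2}$,*
$$\sup_{x\in U}\langle u,\mathbf B(p-x)\rangle\le(1+\delta)\omega(U)+2dt .$$

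*Proof.* (a) We may assume that $U$ is closed and $y\ne0$. Put $a=y/\omega(U)$. Write $\mathbf G=ag^{\mathsf T}+\mathbf G'$, where $g$ is standard normal and $\mathbf G'$ is independent of $g$, with i.i.d. $\mathcal N(0,\mathbf I-aa^{\mathsf T})$ columns. Let $z$ maximize $\langle g,z\rangle$ over $U-p$. This maximum has mean $\omega(U)$ and variance at most $d^2$, so
$$\mathbb E\|\mathbf Gz-y\|^2\le\|a\|^2d^2+(m-\|a\|^2)d^2=md^2.$$
The distance is $d$-Lipschitz in $\mathbf G$, and Gaussian concentration finishes the proof.

(b) Let $S=\sum u_i\epsilon_i$ with independent symmetric signs, and let $g\sim\mathcal N(0,1)$. We claim that
$$\mathbb E(S-a)_+\le\mathbb E((1+\delta)g-a)_+\quad\text{for all }a\ge0 .$$
For $a\ge a_0(\delta)$, this follows from Hoeffding's bound $\mathbb P(S>s)\le e^{-s^2/2}$. For $a\le a_0(\delta)$, the $L^1$ Berry–Esseen theorem gives $\mathbb E(S-a)_+\le\mathbb E(g-a)_++O(\eta)$, which suffices for small $\eta$.

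By symmetry, $S$ is dominated by $(1+\delta)g$ in convex order. This is the comparison of [1], applied to $S$ instead of a single sign. Using it on each of the independent coordinates of $\mathbf B^{\mathsf T}u$ bounds the expected supremum by $(1+\delta)\omega(U)$. The supremum is convex and $d$-Lipschitz in $\mathbf B$, so the tail bound follows from [11, Theorem 6.10]. ∎

### 4.2. Sets of large width

**Lemma 4.2.** *For each $\delta>0$ there is $W$ such that, for all large $m$, every compact set $T$ of unit vectors with $\omega(T)\ge W\sqrt m$ satisfies $\mathbb E\min_T\|\mathbf Gx\|^2\le\delta m$.*

*Proof.* We choose constants in this order: $d$ small, $L'$ large, $\gamma$ small, $L$ large. Put $W=2+\sqrt{2L}$. Let $S_0$ be a maximal $d$-separated subset of $T$.

Suppose first that $|S_0|\le e^{Lm}$. Then $T$ is a union of at most $e^{Lm}$ sets of diameter at most $2d$. By Gaussian concentration, one of them has width at least $\omega(T)-\sqrt{2Lm}\ge2\sqrt m$. Let $p$ be a point of this set. Apply Lemma 4.1(a) to every point of a $d\sqrt m$-net of the ball of radius $2\sqrt m$, using a net with at most $(5/d)^m$ points. The ball contains $-\mathbf Gp$ with probability tending to one. So, with probability tending to one, $\min_T\|\mathbf Gx\|=O(d\sqrt{m\ln(1/d)})$. Lemma 2.2(a) converts this to a bound in expectation.

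Suppose now that $|S_0|>e^{Lm}$. We find $J=\lceil e^{L'm}\rceil$ nearly equidistant points. Let $r_i\le1$ be the least circumradius of a subset of $S_0$ with at least $|S_0|/(4J)^i$ points. For some $i\le\gamma^{-2}$ we have $r_{i+1}^2>r_i^2-\gamma^2$. Let $S$ attain $r_i$ and let $z$ be the center of its smallest enclosing ball. Then $\|z\|\le1$, and $|S|\ge2J$ if $L$ is large.

For $\|u\|\le1$, the points of $S$ with $\langle x-z,u\rangle\ge\gamma$ have squared distance at most $r_i^2-\gamma^2$ from $z+\gamma u$. There are therefore fewer than $|S|/(4J)$ of them. We can thus choose distinct $x_1,\dots,x_J\in S$ successively so that
$$|\langle x_j-z,u\rangle|<\gamma\quad\text{for }u=z,\ x_1-z,\ \dots,\ x_{j-1}-z .$$
Their pairwise inner products lie within $3\gamma$ of $q=\|z\|^2$. By separation, $q\le1-d^2/4$.

Compare $(\mathbf Gx_j)$ with $Y_j=\sqrt q\,g_0+\sqrt{1-q}\,g_j$, where the $g_j$ are independent standard normal vectors. Given $g_0$ with $\|g_0\|\le2\sqrt m$, the events $\|Y_j\|\le d\sqrt m$ are independent. By a Gaussian shift, each has probability at least
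$$e^{-8m/d^2}\,\mathbb P(\|g_1\|\le d\sqrt m)\ge e^{-(L'-1)m}.$$
Hence $\mathbb E\min_j\|Y_j\|^2\le d^2m+o(m)$. Lemma 2.2(b) adds at most $(L'+3)\sqrt{3\gamma}\,m$. ∎

### 4.3. Proofs of Theorem 1.1(i) and Corollary 1.1

*Proof of Theorem 1.1(i).* Let $T$ be the set of unit vectors of $\mathcal C$. Define $\alpha,r\in[0,1]$ and $f$ by
$$\alpha^2=\frac{\mathbb E\,\sigma^2_{\mathcal C}(\mathbf G)}m,\qquad r^2=\frac{\mathbb E\,\sigma^2_{\mathcal C}(\mathbf B)}M,\qquad f(s)=\sqrt{1-c+cs^2}.$$
We must show that $\alpha\le f(r)+o(1)$, uniformly in $\mathcal C$. By Lemma 4.2 with $\delta=1-c$, we may assume $\omega(T)\le W\sqrt m$, where $W$ depends only on $\rho$. Fix a small $\delta>0$ and put $\delta'=\delta\sqrt{\ln(1/\delta)}$. Constants in $O(\cdot)$ below depend only on $\rho$.

**Cells.** Talagrand's majorizing measure theorem [16] gives, for each $k\ge0$, a partition of $T$ into at most $2^{2^k}$ parts such that
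$$\sum_k2^{k/2}\operatorname{diam}U_k(x)=O(\sqrt m)\quad\text{for all }x\in T.$$
Here $U_k(x)$ is the part containing $x$. Among the first $O(1/\delta)$ indices with $2^k\ge m$, every $x$ therefore has one with $2^{k/2}\operatorname{diam}U_k(x)\le\delta\sqrt m$. Call the resulting parts *cells*. They cover $T$, and there are at most $e^{Lm}$ of them, with $L=L(\rho,\delta)$. Choose a point $p_U$ in each cell $U$.

**Bounds within a cell.** For cells of index $k$, use Lemma 4.1 with $t=C2^{k/2}\sqrt{\ln(1/\delta)}$. Then $dt=O(\delta'\sqrt m)$. For large $C=C(\rho)$, a union bound covers all cells and $(O(1)/\delta)^{m+M}$ test vectors for each cell.

In part (a), test a $\delta\sqrt m$-net of the ball of radius $\omega(U)$. With probability tending to one, every cell satisfies
$$\inf_U\|\mathbf Gx\|\le\big(\|\mathbf Gp_U\|-\omega(U)\big)_++O(\delta'\sqrt m).\tag{4.1}$$

In part (b), test all $u\in(\delta/\sqrt M)\mathbb Z^M$ with $\|u\|\le1$ and $\|u\|_\infty\le m^{-1/4}/\delta$. Suppose $y=\mathbf Bp_U$ has $\|y\|_*\ge\delta\sqrt m$. Clip its entries at $\pm m^{1/4}$, normalize, and round toward zero to the lattice. The result is a test vector $u$ with $\langle u,y\rangle\ge(1-\delta)\|y\|_*$. Since $\|\mathbf Bx\|\ge\langle u,\mathbf Bx\rangle$, with probability tending to one every cell satisfies
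$$\inf_U\|\mathbf Bx\|\ge(1-\delta)\|\mathbf Bp_U\|_*-\omega(U)-O(\delta'\sqrt m).\tag{4.2}$$
When $\|y\|_*<\delta\sqrt m$, this is trivial.

**Comparing the cells.** Group the cells according to the value $\ell$ of $\omega(U)/\sqrt m$, rounded down to a multiple of $\delta$. There are $O(1/\delta)$ groups. With minima taken over the group $\ell$, define
$$\alpha_\ell^2=m^{-1}\mathbb E\min\|\mathbf Gp_U\|^2,\qquad r_\ell^2=M^{-1}\mathbb E\min\|\mathbf Bp_U\|_*^2\le1 .$$
Theorem 3.1 gives $\alpha_\ell\le f(r_\ell)+o(1)$. These minima and the two RSV concentrate by Lemma 2.2(a). Thus (4.1) and (4.2) imply
$$\alpha\le\min_\ell\big(f(r_\ell)-\ell\big)_++O(\delta')+o(1),\qquad r\ge\min_\ell\Big(r_\ell-\frac\ell{\sqrt\rho}\Big)_+-O(\delta')-o(1).$$
On $[0,1]$ we have $0\le f'\le c\le\sqrt\rho$, so
$$\big(f(r_\ell)-\ell\big)_+\le f\big((r_\ell-\ell/\sqrt\rho)_+\big).$$
Hence $\alpha\le f(r)+O(\delta')+o(1)$, uniformly in the cone. Let $\delta\to0$. ∎

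*Proof of Corollary 1.1.* The first statement follows from Theorem 1.1(i) and Lemma 2.2(a). The second is (2.1) and (2.2) with $r=\mu=1$.

It remains to estimate $c_\rho$ for large $\rho$. The concave function $1-e^{-\rho s}-s$ is nonnegative at $s=0$ and at $s=1-2e^{-\rho}$. Since $2I(r)\ge r^2$, the ratio in (1.2) is at least $1$ whenever $r^2\le1-2e^{-\rho}$. For the remaining $r$, we have $\rho(\ln2-I(r))\to0$ uniformly, so the squared ratio is at least $1-(1+o(1))4^{-\rho}$. At $r=1$ it equals $1-4^{-\rho}$. Thus $1-c_\rho=(\frac12+o(1))4^{-\rho}$. ∎

## 5. CONCLUDING REMARKS

The factor $\pi/2$ of [1] is exact for a single measurement, and for the maximum RSV, which a single row can dominate. For the minimum RSV with many rows, the worst case comes from a search among exponentially many columns, and its price is a ratio of rate–distortion correlations.

Our upper bound uses compactness and gives no rate for $\eta_m$. It therefore improves (1.1) when the Gaussian deficit is bounded away from zero and $m$ is large. The best constant in the first inequality of (1.1) for a fixed $m\ge2$, with no additive error, is not determined here. Our extremal cones are nonconvex, and we make no claim that $c_\rho^{-1}$ is optimal among convex cones.
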